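# Source-Channel Separation under Outage by Greedy Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Goldsmith and Effros showed that separate source and channel coding is optimal under the distortion versus outage metric, for composite channels whose state is known to the receiver. Their result covers lossless transmission of finite-alphabet stationary ergodic sources, and lossy transmission of finite-alphabet memoryless sources at distortion levels above the minimum. We give a short proof of both cases. Build a source code greedily, and draw a channel codebook from the sequences it leaves uncovered. This turns any joint source-channel code into a channel code with the same outage states. The separation converse then follows from the weak converse of source coding, with no types, tilted information or capacity formula. A short additional argument recovers the stronger converse in which the receiver need not recognize an outage.

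## I. Introduction

When a wireless link fades slowly compared with the permitted delay, each codeword meets a single channel state. Such a link is modeled as a *composite channel*: a random state is drawn once, revealed to the receiver only, and kept for the whole transmission. Requiring success in every state lets the worst state dictate performance, so the receiver is allowed to declare an outage with probability $q$. The highest rate that is reliable in the remaining states is the *capacity versus outage* $C_q$ [2].

Liang, Goldsmith and Effros [1, Theorems 1 and 2] proved that separation survives this relaxation. Let $R$ be the entropy rate of a finite-alphabet stationary ergodic source, or the rate-distortion function of a finite-alphabet memoryless source at a level $D$ above the minimum distortion. Then $R<C_q$ is sufficient for transmission with outage $q$, and $R\le C_q$ is necessary.

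Sufficiency follows by concatenating two codes. The work lies in the converse. Its central step is to find a set $T$ of source sequences that has substantial probability, yet meets every distortion ball in probability at most about $2^{-nR}$. In the lossy case, [1] takes $T$ to be the strongly typical set, counts joint types, and appeals to the continuity of $R(D)$ in the source distribution. An information-spectrum formula [2], [3] then converts the estimate into a bound on $C_q$.

Several other arguments can be adapted to give this converse.

- Agarwal, Sahai and Mitter [4] use source sequences as random channel codewords, which removes the need for a capacity formula. Their ball estimate again uses types and continuity.
- Agarwal and Mitter [5] replace the counting by a symmetry between two random codes. This requires a source that is uniform on one type class, and a further perturbation argument to reach memoryless sources.
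- Kostina and Verdú [6, Theorem 1] give a short converse in terms of the $d$-tilted information. It rests on Csiszár's optimality conditions for the rate-distortion problem [7], and needs the capacity formula to reach $C_q$.
- Elkayam and Feder [8] isolate the existence of $T$ as a hypothesis, called *sphere packing optimality*. They refer to types to verify it for discrete memoryless sources, and ask whether it can be relaxed.

We observe that $T$ can be found with no calculation: **delete heavy balls until none remains**. Only a few balls are deleted, and their centers form a source code. Since a small source code must often fail, much of the probability survives. Combining this with the random code of [4] gives, for any source and channel,

$$
\begin{pmatrix}\text{least source-coding error}\\ \text{with } M \text{ words}\end{pmatrix}
\begin{pmatrix}\text{least channel-coding error}\\ \text{with } N \text{ messages}\end{pmatrix}
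\le
\begin{pmatrix}\text{error of any}\\ \text{joint code}\end{pmatrix}+\frac{N-1}{M}.
$$

The earlier arguments prove or assume a ball estimate sharp enough to imply the strong converse of source coding. Here the first factor only has to stay away from zero, so Shannon's weak converse suffices. The lossless and lossy cases also share one argument.

Greedy deletion is a standard device in set covering, where Lovász [9] used the fact that the uncovered remainder meets each covering set lightly. The random channel code is essentially that of [4], and the source coding facts are classical [10]–[12]. A product of a source term and a channel term, both information-spectrum tails, appears in Han's study of lossless transmission [13]. Our contribution is to use the greedy remainder as the codeword ensemble. We have not found this step, or the resulting inequality, in earlier work.

Section II fixes the performance metrics, and Section III proves the inequality above. Section IV derives the separation theorems and the stronger converse of [1] for unrecognized outages. Section V concludes. The Appendix proves the classical lossy source coding theorem in the form we use.

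## II. Performance Metrics

Logarithms are to base 2, and $0\le q<1$ is fixed.

### A. Background: Capacity versus Outage

At blocklength $n$, the channel $W^n$ has input $X^n$ and output $Z^n=(S,Y^n)$. The state $S\in\mathcal S$ is independent of the source and the channel input. The channel alphabets and the component channels are arbitrary.

Every code comes with a set $G\subseteq\mathcal S$ of *non-outage states* of positive probability. We write $\Pr_G$ for probability conditioned on $S\in G$. By independence, this conditioning does not change the law of the source or of a message.

A rate $r\ge0$ is *outage-$q$ achievable* if there are sets $G_n$ and channel codes with $\lceil 2^{nr}\rceil$ equiprobable messages such that

$$
\limsup_{n\to\infty}\Pr\{S\notin G_n\}\le q,\qquad \Pr\nolimits_{G_n}\{\text{decoding error}\}\to0 .
$$

As in [1], [2], $C_q$ is the supremum of these rates. Those papers also identify $C_q$ with

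$$
C_q^*=\sup_{\boldsymbol X}\,\sup\Big\{r:\ \limsup_{n\to\infty}\Pr\{i(X^n;Z^n)\le nr\}\le q\Big\}, \tag{1}
$$

where $\boldsymbol X$ ranges over input processes and

$$
i(x^n;z^n)=\log\frac{dW^n(\cdot\,|x^n)}{dP_{Z^n}}(z^n).
$$

We do not use this identification. The converse is proved directly for each of $C_q$ and $C_q^*$.

### B. Distortion versus Outage

The source block $V^n$ has law $P$. The source alphabet $\mathcal V$ and the reproduction alphabet $\hat{\mathcal V}$ are finite. Distortion is measured by

$$
d(v^n,\hat v^n)=\frac1n\sum_{k=1}^n d(v_k,\hat v_k),\qquad 0\le d\le d_{\max}<\infty .
$$

A source-channel code consists of an encoder $X^n=f_n(V^n)$, a decoder $\hat V^n=\phi_n(Z^n)$ and a set $G_n$. The decoder output is arbitrary in outage states. A sequence of codes meets the *outage constraint* at level $D\ge0$ if

$$
\limsup_{n\to\infty}\Pr\{S\notin G_n\}\le q,\qquad
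\epsilon_n:=\Pr\nolimits_{G_n}\{d(V^n,\hat V^n)>D\}\to0. \tag{2}
$$

Lossless transmission is the case of Hamming distortion with $D=0$.

Our constructions never alter $G_n$. The proofs therefore apply equally if both definitions require the outage probability to converge, as written in [1], or require $G_n$ not to depend on $n$.

## III. Channel Codes from Uncovered Source Sequences

Fix $n$ and $D$, and let $B(\hat v^n)=\{v^n: d(v^n,\hat v^n)\le D\}$ be the distortion ball centered at $\hat v^n$. For real $M\ge1$, the least failure probability of a source codebook $\mathcal C\subseteq\hat{\mathcal V}^n$ with at most $M$ words is

$$
e_n(M)=\min_{|\mathcal C|\le M}\Pr\Big\{V^n\notin\bigcup_{\hat v^n\in\mathcal C}B(\hat v^n)\Big\}. \tag{3}
$$

**Lemma 1.** *For every $M\ge1$ there is a set $T\subseteq\mathcal V^n$ such that*

$$
P(T)\ge e_n(M),\qquad P\big(T\cap B(\hat v^n)\big)\le \frac1M\quad\text{for all }\hat v^n. \tag{4}
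$$

**Proof:** Start with $T=\mathcal V^n$. While some ball meets $T$ in probability greater than $1/M$, remove that ball from $T$. The total probability is one, so fewer than $M$ balls are removed. Their centers form a codebook that fails exactly on the final set $T$. ∎

**Lemma 2.** *Suppose a source-channel code $(f,\phi,G)$ has $\Pr_G\{d(V^n,\hat V^n)>D\}=\epsilon$. For every real $M\ge1$ and integer $N\ge1$, there is a channel code with $N$ messages whose average error probability $\lambda$ under $\Pr_G$ satisfies*

$$
e_n(M)\,\lambda\le\epsilon+\frac{N-1}{M}. \tag{5}
$$

**Proof:** Take $T$ from Lemma 1 and put $t=P(T)$. If $t=0$, then $e_n(M)=0$ and there is nothing to prove.

Otherwise draw $V^n(1),\dots,V^n(N)$ independently from $P(\cdot\,|T)$, and send message $m$ as $f(V^n(m))$. The receiver computes $\hat V^n=\phi(Z^n)$. It outputs the least $k$ with $V^n(k)\in B(\hat V^n)$, or $1$ if there is none.

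Work under $\Pr_G$ and suppose that $m$ is sent. An error requires one of the following events.

- $V^n(m)\notin B(\hat V^n)$. Its probability is the failure probability of the joint code given $V^n\in T$, which is at most $\epsilon/t$.
- $V^n(k)\in B(\hat V^n)$ for some $k\ne m$. Each such $V^n(k)$ is independent of $\hat V^n$, so by (4) each $k$ contributes at most $1/(Mt)$.

Averaging over messages and codebooks, some codebook has $t\lambda\le\epsilon+(N-1)/M$. Since $t\ge e_n(M)$, this gives (5). ∎

## IV. Optimality of Separation under the Outage Constraint

The separation theorems use only two properties of the source and its rate $R$:

$$
\lim_{n\to\infty}e_n(2^{nr})=0\qquad\text{for } r>R, \tag{6}
$$

$$
\liminf_{n\to\infty}e_n(2^{nr})>0\qquad\text{for } 0<r<R. \tag{7}
$$

These are the source coding theorem and its weak converse.

### A. Lossless Transmission

**Theorem 1** ([1, Theorem 1]). *Consider lossless transmission of a finite-alphabet stationary ergodic source with entropy rate $H(\mathcal V)$. If $H(\mathcal V)<C_q$, then separate source and channel codes can meet (2). If any source-channel codes meet (2), then $H(\mathcal V)\le C_q$.*

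We first check (6) and (7). The rest of the proof is written for a general level $D$, so that it also serves the lossy case.

**Proof:** Put $R=H(\mathcal V)$. The asymptotic equipartition property (AEP) [11] states that $-\frac1n\log P(V^n)\to R$ in probability. For $r>R$, the set $\{v^n:P(v^n)\ge2^{-nr}\}$ has at most $2^{nr}$ elements and probability tending to one. This gives (6). For $0<r<r'<R$, bounding the probability of any set of at most $2^{nr}$ sequences yields

$$
1-e_n(2^{nr})\le\Pr\{P(V^n)>2^{-nr'}\}+2^{-n(r'-r)}\to0, \tag{8}
$$

which gives (7).

*Achievability:* Choose $R<r<r'$ with $r'$ outage-$q$ achievable. Take channel codes of rate $r'$ with non-outage sets $G_n$ and conditional average errors $\lambda_n\to0$. By Markov's inequality, at least half of the messages have conditional error at most $2\lambda_n$. For large $n$ there are at least $2^{nr}$ such messages.

Use them to label the words of a source codebook attaining $e_n(2^{nr})$. The transmitter sends the label of a word nearest to $V^n$. The receiver outputs the word with the decoded label, or an arbitrary word if that label is unused. With the same sets $G_n$, (6) gives

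$$
\epsilon_n\le e_n(2^{nr})+2\lambda_n\to0 .
$$

*Converse:* Since $C_q\ge0$, we may assume $R>0$. Fix $0<r<r'<R$. Apply Lemma 2 to codes meeting (2), with $N=\lceil2^{nr}\rceil$ and $M=2^{nr'}$. We obtain channel codes with the same sets $G_n$, and by (7) their conditional errors satisfy

$$
\lambda_n\le\frac{\epsilon_n+2^{-n(r'-r)}}{e_n(2^{nr'})}\to0 .
$$

Thus every $r\in(0,R)$ is outage-$q$ achievable, and $R\le C_q$. ∎

### B. Lossy Transmission

Now let the source be i.i.d. with generic letter $V$. Define

$$
R(D)=\min_{P_{\hat V|V}:\ \mathbb E d(V,\hat V)\le D}I(V;\hat V),\qquad
D_{\min}=\mathbb E\min_{b\in\hat{\mathcal V}}d(V,b),
$$

with $R(D)=\infty$ for $D<D_{\min}$.

**Theorem 2** ([1, Theorem 2]). *Consider a finite-alphabet i.i.d. source. If $D>D_{\min}$ and $R(D)<C_q$, then separate source and channel codes can meet (2). For every $D\ge0$, if any source-channel codes meet (2), then $R(D)\le C_q$.*

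The condition $D>D_{\min}$ is the hypothesis $D>0$ of [1] under the usual normalization $\min_b d(v,b)=0$, as in [12], from which [1] quotes its source codes. Without that normalization it cannot simply be dropped. For a fair bit with $d(v,b)=v$ we have $R(1/2)=0$, yet the distortion of every code exceeds $1/2$ with probability tending to $1/2$.

**Proof:** By the preceding argument, it suffices to check (6) and (7) with $R=R(D)$.

*Achievability:* For $D>D_{\min}$, (6) is the classical rate-distortion theorem [10], [12]. A proof is included in the Appendix.

*Converse:* We recall Shannon's argument for (7). Fix $0<r<R(D)$ and let

$$
\Delta=\min_{P_{\hat V|V}:\ I(V;\hat V)\le r}\mathbb E d(V,\hat V).
$$

The minimum is attained by compactness. Hence $\Delta>D$, since otherwise a minimizer would show that $R(D)\le r$.

Take a nonempty codebook attaining $e_n(2^{nr})$, and let $\tilde V^n$ be a codeword nearest to $V^n$. Let the law of $(V,\tilde V)$ be the average of the laws of the pairs $(V_k,\tilde V_k)$. Independence of the source letters and convexity of mutual information in the transition law give

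$$
nr\ge I(V^n;\tilde V^n)\ge\sum_{k=1}^nI(V_k;\tilde V_k)\ge nI(V;\tilde V).
$$

Therefore

$$
\Delta\le\mathbb E d(V,\tilde V)=\mathbb E d(V^n,\tilde V^n)\le D+d_{\max}\,e_n(2^{nr}). \tag{9}
$$

So $e_n(2^{nr})\ge(\Delta-D)/d_{\max}>0$ for every $n$, which proves (7). ∎

Both separation theorems are now proved. The same argument covers any finite-alphabet source, with or without memory, for which some $R$ satisfies (6) and (7). For lossless transmission without outage, source conditions of this kind go back to Vembu, Verdú and Steinberg [14].

### C. Unrecognized Outage

The converse proofs in [1] establish more than the theorems state. They bound $R$ by the expression (1), assuming only that

$$
\limsup_{n\to\infty}\Pr\{d(V^n,\hat V^n)>D\}\le q. \tag{10}
$$

This condition follows from (2), and does not require the receiver to know when it has failed. The greedy set gives this version too.

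**Theorem 3.** *Let $R=H(\mathcal V)$ in the lossless setting of Theorem 1, or let $R=R(D)$ for a finite-alphabet i.i.d. source and any $D\ge0$. If source-channel codes satisfy (10), then $R\le C_q^*$.*

In place of Lemma 2 we use the change of measure of [3], applied as in [1] and [8, Lemma 2] but to the set of Lemma 1. The result has the form of Shannon's achievability bound for source codes [10].

**Lemma 3.** *For any source, channel and code $(f,\phi)$, any real $r$ and any $M\ge1$,*

$$
e_n(M)\le\Pr\{d(V^n,\hat V^n)>D\}+\Pr\{i(X^n;Z^n)>nr\}+\frac{2^{nr}}{M}. \tag{11}
$$

**Proof:** The input $X^n=f(V^n)$ takes finitely many values, so $W^n(dz|x)=2^{i(x;z)}P_{Z^n}(dz)$ for each input $x$ of positive probability. Take $T$ from Lemma 1. The probability that $V^n\in T$ while neither event in (11) occurs is

$$
\begin{aligned}
&\sum_{v\in T}P(v)\int \mathbf 1\{v\in B(\phi(z)),\ i(f(v);z)\le nr\}\,W^n(dz|f(v))\\
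&\qquad\le 2^{nr}\int P\big(T\cap B(\phi(z))\big)\,P_{Z^n}(dz)\le\frac{2^{nr}}M .
\end{aligned}
$$

Since $e_n(M)\le P(T)$, the claim follows. ∎

**Proof of Theorem 3:** We first strengthen (7) to

$$
e_n(2^{nr})\to1\qquad\text{for }0<r<R. \tag{12}
$$

In the lossless case this is (8). In the lossy case we use the standard bounded-differences argument [15]. Let $g(V^n)=d(V^n,\tilde V^n)$ be the distortion to the nearest codeword, so that $\mathbb Eg\ge\Delta>D$ by (9). Changing one source letter changes $g$ by at most $d_{\max}/n$. Because the letters are independent, the martingale differences $\mathbb E[g|V^k]-\mathbb E[g|V^{k-1}]$ are bounded in absolute value by $d_{\max}/n$. They are orthogonal, so $\operatorname{Var}g\le d_{\max}^2/n$. Chebyshev's inequality gives

$$
1-e_n(2^{nr})=\Pr\{g\le D\}\le\frac{d_{\max}^2}{n(\Delta-D)^2}\to0 .
$$

Now suppose $R>0$ and fix $0<r<r'<R$. Lemma 3 with $M=2^{nr'}$ gives

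$$
\Pr\{i(X^n;Z^n)\le nr\}\le\Pr\{d(V^n,\hat V^n)>D\}+1-e_n(2^{nr'})+2^{-n(r'-r)} .
$$

By (10) and (12), the upper limit of the right side is at most $q$. Hence $r\le C_q^*$, and we let $r\uparrow R$. If $R=0$, a constant input shows that $C_q^*\ge0$. ∎

## V. Conclusions

The sequences left uncovered by a greedy source code meet every distortion ball in small probability. Any joint code therefore yields a channel code with the same outage states and with error bounded by (5). This reduces the separation theorems of [1] to the source coding theorem and its weak converse. A strong converse for the source is used only when outages go unrecognized. We have not treated the expected distortion metric, under which [1] shows that separation can fail.

## Appendix: Existence of Lossy Source Codes

We prove (6) for a finite-alphabet i.i.d. source with $D>D_{\min}$. Fix $r>R(D)$. Take a test channel attaining $R(D)$, and mix it with a small positive weight of the map that sends each letter to a nearest reproduction. The mixture $Q$ has $\mathbb E d(V,\hat V)<D$. By continuity of mutual information, $I(V;\hat V)<r_0<r$ for some $r_0$ if the weight is small enough.

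Apply Lemma 3, which depends only on Lemma 1, to the memoryless channel $Q^n$ with identity encoder and decoder. With threshold $r_0$ and $M=2^{nr}$, it gives

$$
e_n(2^{nr})\le\Pr\Big\{\frac1n\sum_{k=1}^n d(V_k,\hat V_k)>D\Big\}+\Pr\Big\{\frac1n\sum_{k=1}^n i(V_k;\hat V_k)>r_0\Big\}+2^{-n(r-r_0)} .
$$

The pairs $(V_k,\hat V_k)$ are i.i.d., so both probabilities tend to zero by the weak law of large numbers. ∎

## References

[1] Y. Liang, A. Goldsmith and M. Effros, "Source-channel coding and separation for generalized communication systems," arXiv:0902.4647, 2009.

[2] M. Effros, A. Goldsmith and Y. Liang, "Capacity definitions for general channels with receiver side information," arXiv:0804.4239, 2008.

[3] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, pp. 1147–1157, 1994.

[4] M. Agarwal, A. Sahai and S. Mitter, "Coding into a source: a direct inverse rate-distortion theorem," arXiv:cs/0610142, 2006.

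[5] M. Agarwal and S. Mitter, "A randomized covering-packing duality between source-coding and channel-coding," arXiv:1505.06130, 2015. See also M. Agarwal, A. Sahai and S. Mitter, arXiv:0911.3872, 2009.

[6] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, pp. 2545–2575, 2013.

[7] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, pp. 57–71, 1974.

[8] N. Elkayam and M. Feder, "Information spectrum approach to the source channel separation theorem," arXiv:1306.6288, 2013.

[9] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.*, vol. 13, pp. 383–390, 1975.

[10] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, part 4, pp. 142–163, 1959.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. Wiley, 1991.

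[12] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Academic Press, 1981.

[13] T. S. Han, "Joint source-channel coding revisited: information-spectrum approach," arXiv:0712.2959, 2007.

[14] S. Vembu, S. Verdú and Y. Steinberg, "The source-channel separation theorem revisited," *IEEE Trans. Inf. Theory*, vol. 41, no. 1, pp. 44–54, 1995.

[15] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989, pp. 148–188.
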